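# When Objectives May Be Dependent: A Sharp Quadratic Limit on Multi-Objective Identification Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A pull in a multi-objective bandit reveals $M$ rewards at once. Xue, Cheng, Wan and Qiu (2026) showed that this can make identification $M$ times faster than the easiest single-objective problem, provided the objectives are known to have independent Gaussian noise. In this paper, we determine how far such gains extend when each objective is Gaussian but their dependence is unknown. For every preference order and number of arms, we prove that dependence can at best reduce the characteristic time to about its square root. We then establish three sharp results. (i) On the independent instances of Xue et al., with gaps $\Delta\le1$, the gain falls to $\Theta(\min\{M,\Delta^{-1}\sqrt{\log(e+M\Delta)}\})$. (ii) The largest two-arm gain over all noise laws is exactly $1+c_M\sqrt{2T_{\rm best}}$, where $T_{\rm best}$ is the best single-objective time and $c_M\sim\sqrt{2\log M}$ is explicit. (iii) Under lexicographic preferences, one irrelevant objective can reduce the complexity from order $\sum_i\Delta_i^{-2}$ to order $\sum_i\Delta_i^{-1}$ for small gaps, and no further. We also construct one noise law, arbitrarily close to independence, that is optimal within a factor of four for all problems at once. Finally, a single algorithm asymptotically attains all these characteristic times without knowing the dependence.

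## 1 Introduction

Fixed-confidence identification asks how many samples are needed to find the optimal arms with error probability at most $\delta$. As $\delta\downarrow0$, the answer is $\log(1/\delta)$ times a constant called the characteristic time (Garivier and Kaufmann, 2016). Xue et al. (2026) used this constant to measure the benefit of having $M$ objectives. With two arms, their gain over the best single objective reaches $M$ for linear preferences and $M/2$ for Pareto preferences. They also showed that observing all objectives instead of one saves at most a factor $M$, and saves nothing in their lexicographic example.

These results use independence in two ways: the noise is independent across objectives, and the learner may rely on this. The second use is hard to justify when the objectives are, for example, several ratings of the same model response. Without it, the learner must exclude more alternatives. The learner may also discover and exploit dependence that is really present. We therefore ask: *How large can the multi-objective gain be when the dependence between objectives is unknown?*

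We keep the marginals $\mathcal N(\mu_{i,m},1)$ and leave each arm's joint law unspecified. Single-objective and coordinate-feedback problems see only the marginals, so both benchmarks are unchanged. Our contributions are as follows.

- We prove a quadratic limit on the speedup for every preference order, model class and noise law (Theorem 1).
- For independent noise, we determine the information in a pull up to absolute constants, for every gap vector (Theorem 2). We also find the exact transition at which the linear gain is lost (Proposition 1).
- We compute the largest two-arm gain exactly (Proposition 2), and construct a noise law that is nearly optimal for every problem (Theorem 3).
- We determine the largest value of vector feedback, exactly so for the lexicographic order with any number of arms (Proposition 3).
- We give an algorithm that is correct and asymptotically optimal for every noise law (Theorem 4).

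The table lists the gains on the two-arm instances of Xue et al., whose coordinate gaps have size $\Delta\le 1$.

| Comparison | Independence known (Xue et al.) | Independent, but not known | Best noise law, not known |
|---|---|---|---|
| Over the best objective, linear or common ranking | $M$ | $\Theta(\min\{M,\Delta^{-1}\sqrt{\log(e+M\Delta)}\})$ | $1+4c_M/\Delta$ |
| Over the best objective, Pareto | $M/2$ | same order as above | $1+4c_{M/2}/\Delta$ |
| Vector over coordinate feedback, lexicographic | $1$ | $1$ | $\Theta(1/\Delta)$ |
| Vector over coordinate feedback, Pareto | $M$ | $M$ | $\Theta(M/\Delta)$ |

## 2 Related Work

Three lines of research are closest to this paper.

**Identification with vector rewards.** Crépon et al. (2024) and Xue et al. (2026) assume independent Gaussian objectives. Kone et al. (2025) allow jointly Gaussian objectives with a known covariance. Saad et al. (2023) exploit unknown correlations between arms, and Ma et al. (2026) use a correlated proxy with a known mean. For bounded rewards, variance-dependent bounds contain a term $1/\Delta$ caused by rare events (Lu et al., 2021; Saad et al., 2023). Our lower bounds also use rare events, under the additional constraint that every marginal remains exactly Gaussian.

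**Sequential testing.** Averaging e-values is valid under any dependence (Vovk and Wang, 2021). The best growth rate of an e-value is dual to a minimum relative entropy (Grünwald et al., 2024; Larsson et al., 2025). Agrawal et al. (2020) extended Track-and-Stop to nonparametric classes. Ram and Ramdas (2026) and Degenne and Serré (2026) study optimal rates in general models, and arXiv:2612.14533 studies how covariance enters optimal bets on multivariate means. Our algorithm follows this established approach. Our main contribution is to evaluate the rate and optimize it over the dependence.

**Distributions with given marginals.** We use the bound of Lai and Robbins (1976) on expected maxima, together with their maximally dependent variables. We also use the correlation-gap comparison with independence (Agrawal et al., 2012) and the fact that completely dependent variables can approximate independent ones (Kimeldorf and Sampson, 1978). Bickel et al. (1991) showed how known marginals improve estimation. To our knowledge, the limits on identification gains obtained here are new.

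## 3 Preliminaries

**Notation.** Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. Let $\gamma=\mathcal N(0,I_M)$, and let $\Sigma_K$ be the probability simplex. The symbol $\asymp$ hides absolute constants. For an integer $s\ge2$, put
$$z_s=\Phi^{-1}(1-1/s),\qquad c_s=s\,\phi(z_s)=\mathbb E[Z\mid Z>z_s].$$
Then $c_s\sim\sqrt{2\log s}$ as $s\to\infty$. For $x\in\mathbb R^M$, let $\Pi(x)$ be the set of laws on $\mathbb R^M$ whose $m$th marginal is $\mathcal N(x_m,1)$ for every $m$.

There are $K\ge2$ arms and $M\ge2$ objectives. An instance consists of a mean matrix $\boldsymbol\mu\in\Theta\subseteq\mathbb R^{K\times M}$ and noise laws $\mathbf R=(R_1,\dots,R_K)\in\Pi(0)^K$, which may differ between arms. A pull of arm $i$ returns $\mu_i+\xi$, with a fresh $\xi\sim R_i$.

A known preference order defines the set $A(\boldsymbol\mu)$ of maximal arms. The Pareto order compares all coordinates, the linear order compares $v^\top\mu_i$, and the lexicographic order compares the first coordinate that differs. Let $\mathrm{Alt}(\boldsymbol\mu)=\{\boldsymbol\nu\in\Theta:A(\boldsymbol\nu)\ne A(\boldsymbol\mu)\}$.

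**Fixed-confidence identification.** An algorithm is *$\delta$-correct* if, for every $(\boldsymbol\mu,\mathbf R)$, it stops at an almost surely finite time $\tau_\delta$ and returns $A(\boldsymbol\mu)$ with probability at least $1-\delta$. We keep the standing assumption of Xue et al.

**Assumption 1 (Local stability).** For each $\boldsymbol\mu\in\Theta$, the set $\mathrm{Alt}(\boldsymbol\mu)$ is nonempty and has positive distance from $\boldsymbol\mu$.

**Benchmarks.** Costs $C_i:\mathbb R^M\to\mathbb R_+$ define the characteristic time
$$\Big(\sup_{w\in\Sigma_K}\ \inf_{\boldsymbol\nu\in\mathrm{Alt}(\boldsymbol\mu)}\ \sum_i w_i\,C_i(\mu_i-\nu_i)\Big)^{-1}.\tag{1}$$
The cost $\|h\|_2^2/2$ gives the time $T$ of Xue et al., for known independence. The cost $\|h\|_\infty^2/2$ gives a time $T_\infty$, in which evidence is not pooled across objectives. Their coordinate-feedback time $T^{\rm co}$ uses weights $q\in\Sigma_{KM}$ and the sum $\frac12\sum_{i,m}q_{i,m}(\mu_{i,m}-\nu_{i,m})^2$. They prove that $T\le T^{\rm co}\le MT$.

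## 4 A Unified Lower Bound under Unknown Dependence

In this section, we identify the cost that replaces $\|h\|_2^2/2$. An alternative may now change the dependence as well as the means, so we define
$$D_R(h)=\inf_{Q\in\Pi(-h)}\mathrm{KL}(R\,\|\,Q).$$
Let $T_{\mathbf R}$ be the time (1) with $C_i=D_{R_i}$. We write $T_R$ when all arms have noise law $R$. The log-likelihood ratio of objective $m$ alone is
$$\ell_m(z)=\log\frac{\phi(z)}{\phi(z+h_m)}=h_mz+\frac{h_m^2}2 .$$

**Lemma 1 (Information in one pull).** Let $\xi\sim R\in\Pi(0)$.

(a) $\|h\|_\infty^2/2\le D_R(h)\le\mathbb E\max_m\ell_m(\xi_m)$.

(b) Let $B_1,\dots,B_M\subseteq\mathbb R$ be Borel sets such that, almost surely, exactly one of the events $\xi_m\in B_m$ occurs. Then $D_R(h)\ge\sum_m\mathbb E[\ell_m(Z)\mathbf 1\{Z\in B_m\}]$.

(c) $D_R$ is convex, and hence continuous.

**Theorem 1 (Quadratic limit).** For $\delta\in(0,1/2)$, every $\delta$-correct algorithm satisfies $\mathbb E_{\boldsymbol\mu,\mathbf R}[\tau_\delta]\ge T_{\mathbf R}\,\mathrm{kl}(1-\delta,\delta)$, where $\mathrm{kl}$ is the binary relative entropy. Moreover,
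$$\max\Big\{\frac{T}{1+\sqrt T},\ \frac{T_\infty}{1+c_M\sqrt{2T_\infty}}\Big\}\le T_{\mathbf R}\le T_\infty .\tag{2}$$

With known independence, a pull contributes the *sum* of the $M$ log-likelihood ratios. With unknown dependence, it contributes at most their *maximum*. The expected sum is quadratic in the gaps and grows linearly with $M$. For small gaps, the expected maximum can be linear in the gaps, but it grows only like $\sqrt{\log M}$.

**Two-arm geometry.** In the two-arm models of Xue et al., feasibility and the answer depend only on $d=\mu_1-\mu_2$. The unrestricted models exclude only ties. The common-ranking model requires all coordinates of $d$ to have the same strict sign. Let $\mathrm{Alt}(d)$ be the set of feasible differences with another answer.

**Lemma 2 (Two-arm formula).** If both arms have a noise law $R$ that is invariant under $\xi\mapsto-\xi$, then
$$1/T_R=\inf_{z\in\mathrm{Alt}(d)}D_R\big((d-z)/2\big).$$

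## 5 Identification Gains under Unknown Dependence

In this section, we address three questions. How much of the gain survives on independent instances? How large can dependence make the gain? What is vector feedback worth?

For two arms, put $T_{\rm best}=8/\|d\|_\infty^2$ and $\mathsf{Gain}_{\mathbf R}=T_{\rm best}/T_{\mathbf R}$. We use the three extremal examples of Xue et al. Each has $T_{\rm best}/T=s$, with $s$ as listed.

- **(E1)** Linear order with $v=\mathbf 1_M$, $d=\Delta\mathbf 1_M$ and $s=M$.
- **(E2)** Lexicographic order under common ranking, with $d=\Delta\mathbf 1_M$ and $s=M$.
- **(E3)** Pareto order with even $M\ge4$, $d=(\Delta\mathbf 1_{M/2},-\Delta\mathbf 1_{M/2})$ and $s=M/2$.

### 5.1 A Linear Gain Requires Known Independence or Small Gaps

We first let the true noise be $\gamma$. For $h\ne0$, let $\sigma(h)$ be the unique positive solution $a$ of
$$a=\sum_{m:\,h_m\ne0}h_m^2\,e^{-a^2/h_m^2}.$$

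**Theorem 2 (Information under independent noise).** For every $M$ and $h\neq 0$,
$$\max\Big\{\frac{\|h\|_\infty^2}2,\ \frac{\sigma(h)}9\Big\}\le D_\gamma(h)\le\frac{\|h\|_\infty^2}2+4\sigma(h).$$
The upper bound is witnessed by a mixture of two product laws whose pairwise correlations are at most $\|h\|_\infty/2$ in absolute value.

Thus, for every order and number of arms, the cost $\|h\|_\infty^2+\sigma(h)$ in (1) gives $T_\gamma$ up to absolute constants. On the three examples we can also find the leading constants.

**Proposition 1 (Loss of the linear gain).** In (E1)–(E3),
$$\mathsf{Gain}_\gamma\asymp1+\min\Big\{s,\ \frac{\sqrt{\log(e+s\Delta)}}{\Delta}\Big\}.\tag{3}$$
The following limits hold along any sequence with $\Delta\le1$.

(i) If $s\Delta\to0$, then $\mathsf{Gain}_\gamma/s\to1$.

(ii) If $s\to\infty$ and $s\Delta/2\to\lambda\in(0,\infty)$, then $\mathsf{Gain}_\gamma/s\to1-\mathrm{Var}(\min\{Z,t\})$, where $t$ solves $\mathbb E(Z-t)_+=1/\lambda$.

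(iii) If $s\Delta\to\infty$, then $\mathsf{Gain}_\gamma\sim(4/\Delta)\sqrt{2\log(s\Delta)}$.

The upper bound in (3) persists if the learner is told that each noise law is a mixture of two product laws with correlations in $[0,\Delta/3]$.

At $s\Delta=2\sqrt{2\pi}\approx5$, part (ii) has $t=0$, and about a third of the gain is already lost. For a fixed gap, the gain grows like $\sqrt{\log M}$ instead of $M$. The obstacle is a rare hidden event that shifts many objectives together.

The same conclusion applies to the factor-$M/2$ advantage of Pareto over lexicographic identification in Xue et al. On the means of (E3), the lexicographic problem has $T=T_\gamma=T_\infty=T_{\rm best}$, so this advantage equals $\mathsf{Gain}_\gamma$.

### 5.2 Dependence Can Attain the Quadratic Limit

We next optimize over the true noise law, which remains unknown to the learner.

**Proposition 2 (The largest gain).** In all the two-arm models above, every $d$ and $\mathbf R$ satisfy $\mathsf{Gain}_{\mathbf R}\le1+c_M\sqrt{2T_{\rm best}}$. In (E1)–(E3), for every $\Delta>0$,
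$$\max_{\mathbf R}\mathsf{Gain}_{\mathbf R}=1+c_s\sqrt{2T_{\rm best}}=1+\frac{4c_s}\Delta .$$

Hence the second lower bound in (2) is attained for every $M$ and every value of $T_\infty$. For fixed $\Delta\le 1$ and $M\to\infty$, Proposition 1(iii) shows that independent noise reaches this limit to first order.

The maximizer in Proposition 2 is tailored to the example. The next result shows that a single law comes close for every problem.

**Theorem 3 (A universally near-optimal noise law).** For every $M\ge2$ and $\eta\in(0,1/20]$, there is $R^*\in\Pi(0)$ with the following properties.

(a) Some coupling of $\xi\sim R^*$ and $\zeta\sim\gamma$ has $\mathbb E\|\xi-\zeta\|_\infty\le\eta$.

(b) For all $h$, $\ |D_{R^*}(h)-\Lambda(h)|\le3\eta\,\Lambda(h)$, where $\Lambda(h)=\mathbb E\max_m\ell_m(\zeta_m)$.

(c) For every $K$, preference order, model class and $\boldsymbol\mu$, $\ T_{R^*}\le4\inf_{\mathbf R}T_{\mathbf R}$.

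The explicit cost $\Lambda$ therefore gives the best possible characteristic time of every problem, up to an absolute constant. Our extremal laws are singular, but this is inessential. On any fixed instance, laws with smooth positive densities achieve the same gains up to an arbitrarily small loss (Appendix F).

### 5.3 Vector Feedback Can Help under the Lexicographic Order

Finally, we compare vector and coordinate feedback. Let
$$\psi(x)=\mathbb E(xZ+x^2/2)_+\asymp|x|+x^2 .$$

**Proposition 3 (The largest value of vector feedback).**

(a) Every instance satisfies $1\le T^{\rm co}/T_{\mathbf R}\le M+\sqrt{MT^{\rm co}}$. For the Pareto order with $d=\Delta\mathbf 1_M$, the ratio equals $M$ under $\gamma$, and it matches the upper bound within an absolute constant under $R^*$.

(b) Consider the unrestricted lexicographic model with $K$ arms, best arm $i^*$, and gaps $\Delta_i=\mu_{i^*,1}-\mu_{i,1}$. Then $\min_{\mathbf R}T_{\mathbf R}$ is exactly the time (1) with cost $\psi(h_1)$. In particular,
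$$\min_{\mathbf R}T_{\mathbf R}\asymp\sum_{i\ne i^*}\frac1{\Delta_i+\Delta_i^2},\qquad\text{whereas}\qquad T^{\rm co}=T=T_\gamma\asymp\sum_{i\ne i^*}\frac1{\Delta_i^2}.$$
One noise law with covariance $I_M$ attains the minimum for all $K$ and $\boldsymbol\mu$. It has independent $\xi_2,\dots,\xi_M$ and
$$\xi_1=\Phi^{-1}\big(2\Phi(|\xi_2|)-1\big).\tag{4}$$

In (4), the second objective does not affect the answer, has an unknown mean, and is uncorrelated with the first. It still gives a quadratic speedup.

To see why, note that every observation $X$ of arm $i$ satisfies $X_1>\mu_{i,1}$ or $|X_2-\mu_{i,2}|\le\Phi^{-1}(3/4)$. The second event has probability at most $1/2$ whatever the second mean is. If the first mean were lower by a small $x$, each pull would break this pattern with probability at least $1/2-\Phi(-x)\approx0.4x$, under any dependence.

## 6 Attaining the Characteristic Time without Knowing the Dependence

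In this section, we show that $T_{\mathbf R}$ is the exact asymptotic complexity. We keep the tracking rule of Xue et al. and replace their Gaussian statistic by averages of marginal likelihood ratios.

Consider $M$-tuples $f$ of positive step functions with rational values and finitely many rational breakpoints. Rescale each tuple so that $\sum_m\mathbb Ef_m(Z)=1$. Enumerate them as $f^{(1)},f^{(2)},\dots$, with $f_m^{(1)}\equiv1/M$. For $\nu,x\in\mathbb R^M$, put
$$e_f(\nu;x)=\sum_m f_m(x_m)\frac{\phi(x_m)}{\phi(x_m-\nu_m)} .$$
This has mean one under every law in $\Pi(\nu)$. Let $X_{i,j}$ be the $j$th observation of arm $i$, and let $N_i(t)$ be its number of pulls by time $t$. Define
$$\widehat L_{i,n}(\nu)=\frac1n\log\sum_{k=1}^n\frac{1}{k(k+1)}\prod_{j=1}^ne_{f^{(k)}}(\nu;X_{i,j}),\qquad
\widehat g_t(A,w)=\inf_{\boldsymbol\nu\in\Theta:\,A(\boldsymbol\nu)\ne A}\sum_iw_i\widehat L_{i,N_i(t)}(\nu_i).$$

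**Algorithm 1: Dependence-Aware Track-and-Stop (DATS).** Ties are broken by fixed rules.

1. Pull every arm once. Set $t=K$ and $S=\mathbf 1_K$.
2. Choose $(\widehat A_t,w_t)$ maximizing $\widehat g_t(A,w)$ over answers $A\in A(\Theta)$ and $w\in\Sigma_K$ with $tw\in\mathbb Z^K$.
3. If $\widehat g_t(\widehat A_t,N(t))\ge\log(1/\delta)$, return $\widehat A_t$.
4. Add $(1-t^{-1/2})w_t+t^{-1/2}\mathbf 1_K/K$ to $S$.
5. Pull an arm maximizing $S_i-N_i(t)$, increase $t$, and go to step 2.

**Theorem 4 (Asymptotic optimality).** DATS is $\delta$-correct. For every $(\boldsymbol\mu,\mathbf R)$,
$$\lim_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu,\mathbf R}[\tau_\delta]}{\log(1/\delta)}=T_{\mathbf R}.$$

All the gains in Section 5 are therefore achieved by one procedure. We make no claim about its running time.

## 7 Conclusion and Future Work

We determined the limits of multi-objective acceleration when only the Gaussian marginals are specified. With many independent objectives, the full linear gain survives only when $M\Delta\to0$. Favorable dependence can give a larger gain, even under the lexicographic order, but it can at best reduce the characteristic time to about its square root.

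Our sample-complexity lower bound holds for every $\delta<1/2$, whereas attainment is asymptotic. The cost of learning the dependence at moderate confidence remains open. So does the model in which all arms are known to share one noise law, to which our lower bounds do not apply.

---

# Appendix

We repeatedly use a consequence of the Donsker–Varadhan inequality. If $F(z)=\sum_mF_m(z_m)\ge0$, then $\mathbb E_QF$ is the same for all $Q\in\Pi(-h)$, and
$$D_R(h)\ge\mathbb E_R\log F-\log\mathbb E_QF.\tag{5}$$

## A Proofs of Lemma 1, Theorem 1 and Lemma 2

**Proof of Lemma 1.** We first show that
$$D_R(h)=\inf\big\{\mathbb E[-\log r(\xi)]:\ r\ge0,\ \ \mathbb E[r(\xi)\mid\xi_m]\le e^{-\ell_m(\xi_m)}\text{ for all }m\big\}.\tag{6}$$
The constraints say that the $m$th marginal of the measure $rR$ is at most $\mathcal N(-h_m,1)$.

Given $Q\in\Pi(-h)$, let $r$ be the density of its absolutely continuous part with respect to $R$. Then $r$ is feasible and $\mathrm{KL}(R\|Q)=\mathbb E[-\log r]$.

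Conversely, let $r$ be feasible. Let $\rho_m$ be $\mathcal N(-h_m,1)$ minus the $m$th marginal of $rR$. These nonnegative measures all have mass $p=1-\mathbb Er$. Put
$$Q=rR+p^{1-M}\rho_1\otimes\dots\otimes\rho_M,$$
omitting the last term if $p=0$. Then $Q\in\Pi(-h)$ and $Q\ge rR$, so $\mathrm{KL}(R\|Q)\le\mathbb E[-\log r]$. This proves (6).

(a) The lower bound is data processing applied to one coordinate. For the upper bound, take $r(z)=\exp(-\max_m\ell_m(z_m))$.

(b) Apply (5) with $F_m=\mathbf 1_{B_m}e^{\ell_m}$. Then $\mathbb E_QF=\sum_m\mathbb P(Z\in B_m)=1$. Also $\log F(\xi)=\sum_m\ell_m(\xi_m)\mathbf 1_{B_m}(\xi_m)$ almost surely.

(c) Let $r$ and $r'$ be feasible for $h$ and $h'$. Each $\ell_m(z)$ is convex in $h$. By the conditional Hölder inequality, $r^\theta (r')^{1-\theta}$ is therefore feasible for $\theta h+(1-\theta)h'$. Its objective value is the corresponding convex combination. ∎

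**Proof of Theorem 1.** Assume $\mathbb E\tau_\delta<\infty$, and let $P_i$ be the true law of arm $i$. Take $\boldsymbol\nu\in\mathrm{Alt}(\boldsymbol\mu)$ and $Q_i\in\Pi(\nu_i)$ with $\mathrm{KL}(P_i\|Q_i)<\infty$. The change-of-measure inequality (Kaufmann et al., 2016; Garivier et al., 2019) gives
$$\sum_i\mathbb E[N_i(\tau_\delta)]\,\mathrm{KL}(P_i\|Q_i)\ge\mathrm{kl}(1-\delta,\delta).\tag{7}$$
Take infima over the $Q_i$ and $\boldsymbol\nu$, and use $w_i=\mathbb E[N_i(\tau_\delta)]/\mathbb E\tau_\delta$. This proves the first claim.

Lemma 1(a) gives $T_{\mathbf R}\le T_\infty$. Since $\max_mh_m\xi_m\le(\sum_m(h_m\xi_m)_+^2)^{1/2}$, it also gives
$$D_R(h)\le\|h\|_2^2/2+\|h\|_2/\sqrt2 .\tag{8}$$

Now suppose that $h$ has at most $s$ nonzero coordinates, where $s\ge2$. Put $a=z_s\|h\|_\infty\ge0$. Following Lai and Robbins,
$$\mathbb E\max_mh_m\xi_m\le a+\sum_m\mathbb E(|h_m|Z-a)_+\le\|h\|_\infty\big(z_s+s\,\mathbb E(Z-z_s)_+\big)=c_s\|h\|_\infty .$$
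Therefore
$$D_R(h)\le\|h\|_\infty^2/2+c_s\|h\|_\infty .\tag{9}$$

Let $I=\frac12\sum_iw_i\|\mu_i-\nu_i\|_2^2$. By (8) and Jensen's inequality, $\sum_iw_iD_{R_i}(\mu_i-\nu_i)\le I+\sqrt I$. This bound is continuous and increasing in $I$, so $1/T_{\mathbf R}\le1/T+1/\sqrt T$. In the same way, (9) with $s=M$ gives $1/T_{\mathbf R}\le1/T_\infty+c_M\sqrt{2/T_\infty}$. ∎

**Proof of Lemma 2.** The alternatives with difference $z$ correspond to shifts $h=\mu_1-\nu_1$ and $h'=\mu_2-\nu_2$ with $h-h'=d-z$. The function $D_R$ is even. The choice $h=-h'=(d-z)/2$ costs $D_R((d-z)/2)$ under every allocation. Under $w=(1/2,1/2)$, every choice costs at least this much, by convexity. ∎

## B Proof of Theorem 2

Reflecting a coordinate leaves $D_\gamma$ unchanged. Deleting a coordinate cannot increase it, by data processing. Deleting a coordinate with $h_m=0$ leaves it unchanged, since we can append an independent standard normal to $Q$. We may thus assume that all $h_m>0$. Write $a=\sigma(h)$.

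**Step 1: a mixture of two product laws.** Choose $t_m\in[-\infty,\infty)$, put $Y_m=\max\{Z,t_m\}$, and define the densities
$$q_m(z)=\phi(z)\,e^{-h_m\max\{z,t_m\}}\big/\mathbb Ee^{-h_mY_m}.$$
Let $b\ge\|h\|_\infty^2/2+\max_mh_m\mathbb EY_m$. Jensen's inequality, applied to the denominator, gives $q_m(z)\le e^b\phi(z+h_m)$. Hence
$$\tilde q_m=\frac{\phi(\cdot+h_m)-e^{-b}q_m}{1-e^{-b}}$$
is a probability density, and $Q=e^{-b}\bigotimes_mq_m+(1-e^{-b})\bigotimes_m\tilde q_m$ belongs to $\Pi(-h)$. Dropping the second component gives
$$D_\gamma(h)\le\mathrm{KL}(\gamma\|Q)\le b+\sum_mk_m,\qquad k_m=\log\mathbb Ee^{-h_m(Y_m-\mathbb EY_m)}.\tag{10}$$

If $t_m=-\infty$, then $\mathbb EY_m=0$ and $k_m=h_m^2/2$. If $t_m\ge0$, put $u=h_m(Z-t_m)_+$. Then
$$\mathbb EY_m\le t_m+\tfrac12,\qquad k_m\le\mathbb E[u+e^{-u}-1]\le\tfrac12\mathbb Eu^2\le\tfrac14h_m^2e^{-t_m^2/2}.\tag{11}$$

**Step 2: the upper bound.** Take $t_m=-\infty$ when $h_m\ge a$, and $t_m=\sqrt2\,a/h_m$ otherwise. Then $b=\|h\|_\infty^2/2+2a$ is admissible. In both cases $k_m\le(e/2)h_m^2e^{-a^2/h_m^2}$. Thus $\sum_mk_m\le2a$, which proves the upper bound.

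For the correlations, let $y_m$ be $h_m$ plus the mean of $q_m$. Gaussian integration by parts gives $y_m=h_m\int_{-\infty}^{t_m}q_m$, so $0\le y_m\le\min\{a,\|h\|_\infty\}$. Under $Q$, coordinates $m\ne m'$ have covariance $y_my_{m'}/(e^b-1)$. Since $e^b-1\ge 2a$, this lies in $[0,\|h\|_\infty/2]$.

**Step 3: a second-moment bound.** Let $F\ge0$ be additive, with $\mathbb E_\gamma F=1$ and $\mathbb E_QF\le e^{-b}$ on $\Pi(-h)$ for some $b>0$. We claim that, for every $\alpha>0$,
$$D_\gamma(h)\ge\frac b{1+\alpha}-\frac{\mathrm{Var}_\gamma F}{\beta(1+\beta)},\qquad\beta=\alpha e^{-b}.\tag{12}$$
Apply (5) to $G=(F+\beta)/(1+\beta)$. We have $\log G\ge(G-1)-(G-1)^2/G$ and $G\ge\beta/(1+\beta)$. These give $\mathbb E_\gamma\log G\ge-\mathrm{Var}_\gamma F/(\beta(1+\beta))$. By concavity of the logarithm,
$$-\log\mathbb E_QG\ge\log\frac{e^b+\alpha}{1+\alpha}\ge\frac b{1+\alpha}.$$

**Step 4: the lower bound.** Lemma 1(a) gives $D_\gamma(h)\ge\|h\|_\infty^2/2$, which suffices if $\|h\|_\infty^2>a/4$. Otherwise, set
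$$b=\frac a{\sqrt2},\qquad\theta_m=\frac b{h_m},\qquad\pi_m=\frac{h_m^2e^{-a^2/h_m^2}}a,\qquad F(z)=\sum_m\pi_me^{\theta_mz_m-\theta_m^2/2}.$$
The $\pi_m$ sum to one, so $\mathbb E_\gamma F=1$ and $\mathbb E_QF=e^{-b}$. Using $e^y-1\le ye^y$,
$$\mathrm{Var}_\gamma F\le\sum_m\pi_m^2\theta_m^2e^{\theta_m^2}=\frac a2\sum_m\pi_me^{-a^2/(2h_m^2)}\le\frac a2e^{-2a}.$$
With $\alpha=3$ we have $\beta^2\ge9e^{-2a}$. So (12) gives $D_\gamma(h)\ge a/(4\sqrt2)-a/18\ge a/9$. ∎

## C Proofs of Propositions 1 and 2

In (E1) and (E2), call the whole set of objectives a *block*. In (E3), call each half a block. Blocks have size $s$, and the definitions of the orders give two facts.

- For every $z\in\mathrm{Alt}(d)$, the average of $d-z$ over some block has absolute value at least $\Delta$.
- For every $x>\Delta/2$, subtracting $2x$ from $d$ on the first block gives a point of $\mathrm{Alt}(d)$.

**Proof of Proposition 1.** Let $\kappa(x)=D_\gamma(x\mathbf 1_s)$, computed in dimension $s$. This function is even and convex, hence nondecreasing in $|x|$. Let $\bar h$ be the average of $h$ over a block. Deleting the other coordinates and averaging over permutations of the block gives $D_\gamma(h)\ge\kappa(\bar h)$. The two facts and Lemma 2 now yield
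$$\mathsf{Gain}_\gamma=\frac{2\kappa(x)}{x^2},\qquad x=\Delta/2 .$$

We have $\sigma(x\mathbf 1_s)=xy$, where $ye^{y^2}=sx$. Thus $y\asymp\min\{sx,\sqrt{\log(e+sx)}\}$, and Theorem 2 gives (3).

For the last claim of the proposition, use in (7) the mixture from Appendix B for arm 1 and its reflection for arm 2. Take a shift $x>\Delta/2$ on the first block and let $x\downarrow\Delta/2$. The correlations lie in $[0,x/2]$, and hence eventually in $[0,\Delta/3]$.

**Regime (i).** The product alternative gives $\kappa(x)\le sx^2/2$. For the reverse bound, fix $t>0$ and let $\chi$ clip its argument to $[-t,t]$. Put $F=1+x\sum_m\chi(z_m)$. Since $|F-1|\le sxt\to0$,
$$\mathbb E_\gamma\log F\ge-(1+o(1))\frac{sx^2}2,\qquad-\log\mathbb E_QF\ge1-\mathbb E_QF=sx^2\big(\mathbb P(|Z|<t)+o(1)\big).$$
Apply (5), and then let $t\to\infty$.

**Regime (ii).** Put $u=(Z-t)_+$ and $V=\mathrm{Var}\,u$. Since $\mathbb Eu=1/\lambda$,
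$$\bar\Phi(t)=\mathbb E[uZ]=\mathbb E[u(u+t)]=V+\lambda^{-1}\mathbb E\max\{Z,t\}.$$
Use (10) with all $t_m=t$ and the smallest admissible $b$. Here $k_m=(V+o(1))x^2/2$, so
$$\limsup\frac{2\kappa(x)}{sx^2}\le\frac2\lambda\mathbb E\max\{Z,t\}+V=2\bar\Phi(t)-V.$$

For the reverse bound, fix $\theta\in(0,1)$ and take $F=1-\theta+(\theta\lambda/s)\sum_m(z_m-t)_+$. Then $F\ge1-\theta$, $\mathbb E_\gamma F=1$ and $\mathbb E_\gamma|F-1|^3=O(s^{-3/2})$. Taylor's theorem gives
$$\mathbb E_\gamma\log F=-\frac{\theta^2\lambda^2V}{2s}+O(s^{-3/2}),\qquad1-\mathbb E_QF=\theta\lambda x\big(\bar\Phi(t)+o(1)\big).$$
By (5), the limit inferior is at least $2\theta\bar\Phi(t)-\theta^2V$. Let $\theta\uparrow1$. Finally, $2\bar\Phi(t)-V=1-\mathrm{Var}(Z-u)$ and $Z-u=\min\{Z,t\}$.

**Regime (iii).** Put $\lambda=sx\to\infty$. Taking $t_m=\sqrt{2\log\lambda}$ in (10) and (11) gives $\kappa(x)\le x(\sqrt{2\log\lambda}+2)$.

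For the reverse bound, fix $\theta\in(0,1)$ and $\alpha>0$. Let $t=\theta\sqrt{2\log\lambda}$ and $F=\sum_m\mathbf 1\{z_m>t\}/(s\bar\Phi(t))$. Then
$$\mathbb E_QF=\frac{\bar\Phi(t+x)}{\bar\Phi(t)}\le e^{-xt},\qquad\mathrm{Var}_\gamma F\le\frac1{s\bar\Phi(t)}=x\lambda^{\theta^2-1+o(1)}.$$
Since $x\le1$, we have $e^{xt}=\lambda^{o(1)}$. Thus (12) gives $\kappa(x)\ge xt/(1+\alpha)-o(x)$. Let $\alpha\downarrow0$ and $\theta\uparrow1$. ∎

**Proof of Proposition 2.** In each two-arm model, $\mathrm{Alt}(d)$ is nonempty and invariant under positive scaling. Its closure therefore contains $0$. Moving both arms to their midpoint and using (9) gives
$$1/T_{\mathbf R}\le\|d\|_\infty^2/8+c_M\|d\|_\infty/2,$$
which is the first claim. In (E1)–(E3), only the first block needs to move, so $c_s$ replaces $c_M$.

For attainment, let $U$ be uniform on $[0,1)$ and let $\omega$ be an independent uniform sign. Let $R$ be the law of
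$$\xi_m=\omega\,\Phi^{-1}\big((U+m/s)\bmod1\big),\qquad m=1,\dots,M.$$
This law is symmetric and belongs to $\Pi(0)$. Almost surely, exactly one coordinate in each block exceeds $z_s$. Apply Lemma 1(b) with $B_m=(z_s,\infty)$ on a block and $B_m=\emptyset$ elsewhere:
$$D_R(h)\ge\frac1s\sum_{m\in\text{block}}\Big(c_sh_m+\frac{h_m^2}2\Big)\ge c_s\bar h+\frac{\bar h^2}2 .$$
Since $D_R$ is even, we may replace $\bar h$ by $|\bar h|$. The first fact above and Lemma 2 give $1/T_R\ge c_s\Delta/2+\Delta^2/8$. ∎

## D Proof of Theorem 3

**Step 1: construction.** Let $J_1,\dots,J_M$ be uniform on $\{0,\dots,n-1\}$, and let $V,V_1,\dots,V_M$ be uniform on $[0,1)$, all independent. With indices modulo $M$, put
$$\xi_m=\Phi^{-1}\Big(\sum_{k=1}^Mn^{-k}J_{m+k-1}+n^{-M}V\Big),\qquad\zeta_m=\Phi^{-1}\Big(\frac{J_m+V_m}n\Big).$$
Each $\xi_m$ is standard normal, $\zeta\sim\gamma$, and $|\Phi(\xi_m)-\Phi(\zeta_m)|\le1/n$. As $n\to\infty$, $\xi_m-\zeta_m\to0$ in probability, and in $L^1$ by uniform integrability. Choose $n$ so that (a) holds, and let $R^*$ be the law of $\xi$.

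**Step 2: the information.** Each $\xi_m$ determines $(J_1,\dots,J_M,V)$ through the base-$n$ expansion of $\Phi(\xi_m)$. It therefore determines $\xi$. So the event that $m$ is the smallest index maximizing $\ell_m(\xi_m)$ has the form $\{\xi_m\in B_m\}$. Parts (a) and (b) of Lemma 1 give
$$D_{R^*}(h)=\mathbb E\max_m\ell_m(\xi_m),$$
which differs from $\Lambda(h)$ by at most $\eta\|h\|_\infty$.

For $m'\ne m$, the variable $\ell_{m'}(\zeta_{m'})$ is independent of $\zeta_m$ and has nonnegative mean. Conditional Jensen gives $\Lambda(h)\ge\psi(h_m)$ for every $m$. Hence
$$\Lambda(h)\ge\psi(\|h\|_\infty)\ge\|h\|_\infty/\sqrt{2\pi},\tag{13}$$
and (b) follows.

**Step 3: comparison with any other law.** Write $Y_m=\ell_m(\zeta_m)$ and $Y=\max_mY_m$. Each $Y_m$ is symmetric about a nonnegative mean. So, for $t>0$,
$$\mathbb P(Y<-t)\le\mathbb P(Y_1<-t)\,\mathbb P(Y_2<-t)\le\tfrac12\mathbb P(Y>t).$$
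Thus $\Lambda(h)\ge\frac12\int_0^\infty\mathbb P(Y>t)\,dt$.

Let $p(t)=\sum_m\mathbb P(Y_m>t)$, and let $\xi'\sim R\in\Pi(0)$. Independence of the $Y_m$ and a union bound for $\xi'$ give
$$\mathbb P(Y>t)\ge1-e^{-p(t)}\ge(1-e^{-1})\min\{1,p(t)\}\ge(1-e^{-1})\,\mathbb P\big(\max_m\ell_m(\xi'_m)>t\big).$$
Integrating and using Lemma 1(a), we get $\Lambda\ge0.31\,D_R$. Part (b) then gives $D_{R^*}\ge0.85\,\Lambda\ge D_R/4$. Substituting into (1) proves (c). ∎

## E Proof of Proposition 3

We use that $\|h\|_\infty^2/2\le D_\gamma(h)\le\|h\|_2^2/2$, and hence $T\le T_\gamma\le T_\infty$.

**General bounds.** Given coordinate weights $q$, put $w_i=\sum_mq_{i,m}$. Then $\sum_mq_{i,m}h_m^2\le w_i\|h\|_\infty^2$, so $T_{\mathbf R}\le T_\infty\le T^{\rm co}$. The upper bound on the ratio follows from $1/T_{\mathbf R}\le1/T+1/\sqrt T$ and $T\ge T^{\rm co}/M$.

**Pareto order.** For $d=\Delta\mathbf 1_M$, Xue et al. show that $T=8/\Delta^2$ and $T^{\rm co}=8M/\Delta^2$. Every alternative reverses some coordinate, so $T_\infty=8/\Delta^2$ as well. The ratio under $\gamma$ is therefore $M$.

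Every alternative also moves one of the two arms by at least $\Delta/2$ in some coordinate. Equal weights, Theorem 3(b) and (13) give $1/T_{R^*}\ge0.4\,\psi(\Delta/2)$. The ratio under $R^*$ is thus at least a constant times $M+M/\Delta\asymp M+\sqrt{MT^{\rm co}}$.

**Lexicographic order.** All costs are continuous, so we may replace $\mathrm{Alt}(\boldsymbol\mu)$ by its closure. This closure consists of the $\boldsymbol\nu$ with $\nu_{j,1}\ge\nu_{i^*,1}$ for some $j\ne i^*$. Only first coordinates need to move. Hence $T$, $T_\infty$, $T_\gamma$ and $T^{\rm co}$ all equal the time (1) with cost $h_1^2/2$.

Lemma 1(a) gives $D_R(h_1,0,\dots,0)\le\psi(h_1)$ for every $R$. So $T_{\mathbf R}$ is at least the time $T_\psi$ with cost $\psi(h_1)$.

Now let $R$ be the law (4). Write $\xi_1=\varphi(\xi_2)$, where $\varphi$ is even. Since $2\Phi(|\xi_2|)-1$ is uniform, $R\in\Pi(0)$. Evenness shows that its covariance is $I_M$. Apply Lemma 1(b) with
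$$B_1=\{z:\ell_1(z)>0\},\qquad B_2=\{z:\varphi(z)\notin B_1\},\qquad B_m=\emptyset\quad(m>2).$$
The set $B_2$ is symmetric, so its contribution is $\frac12h_2^2\,\mathbb P(Z\in B_2)\ge0$. Hence $D_R(h)\ge\psi(h_1)$ for all $h$, and $T_R=T_\psi$.

It remains to estimate $T_\psi$. The function $\psi$ is even and nondecreasing in $|x|$. Moving a single arm $j$ by $\Delta_j$ shows that $T_\psi\ge\sum_{j\ne i^*}1/\psi(\Delta_j)$.

Conversely, put $\Delta_{i^*}=\min_{j\neq i^*}\Delta_j$. Every alternative moves the first coordinate of some arm $i$ by at least $\Delta_i/2$. Weights proportional to $1/\psi(\Delta_i/2)$ therefore give $T_\psi\le2\sum_{j\ne i^*}1/\psi(\Delta_j/2)$. The same argument applies to the cost $h_1^2/2$. ∎

## F Proof of Theorem 4

Write $L_i(\nu)=D_{R_i}(\mu_i-\nu)$, and let $X\sim P_i$ be an observation of arm $i$. We analyze the sampling process without stopping. This process does not depend on $\delta$.

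**Step 1: the error probability.** In the expression for $\exp\sum_iN_i(t)\widehat L_{i,N_i(t)}(\mu_i)$, extend each sum over $k$ to infinity. This increases the expression and makes it a nonnegative martingale with initial value one. A wrong answer in step 3 requires this martingale to reach $1/\delta$. By Ville's inequality, that has probability at most $\delta$.

**Step 2: duality.** We claim that
$$L_i(\nu)=\sup_k\mathbb E\log e_{f^{(k)}}(\nu;X).\tag{14}$$
The inequality $\ge$ is (5). For the converse, use
$$\mathrm{KL}(P_i\|Q)=\sup_G\{\mathbb E\log G(X)+1-\mathbb E_QG\},$$
where $G$ ranges over positive continuous functions that are bounded above and away from zero. The objective is concave in $G$, and affine and weakly continuous in $Q$. The set $\Pi(\nu)$ is convex and weakly compact. The minimax theorem (Fan, 1953) gives
$$L_i(\nu)=\sup_G\Big\{\mathbb E\log G(X)+1-\max_{Q\in\Pi(\nu)}\mathbb E_QG\Big\}.\tag{15}$$

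We now use multi-marginal transport duality (Kellerer, 1984; see also Ramdas and Wang, 2024). It states that the inner maximum equals the infimum of $c=\sum_m\mathbb Eu_m(\nu_m+Z)$ over nonnegative Borel functions with $\sum_mu_m(x_m)\ge G(x)$ for all $x$.

Fix a rational $\eta>0$, and choose $G$ and $u$ within $\eta$ of optimal. Put $f_m^*=u_m\,\phi(\cdot-\nu_m)/(c\phi)$. Then $\sum_m\mathbb Ef_m^*(Z)=1$. Since $-\log c\ge1-c$, we have $\mathbb E\log e_{f^*}(\nu;X)\ge L_i(\nu)-2\eta$.

Approximate $f^*_m+\eta$, almost everywhere and in $L^1(\phi)$, by rational step functions that are at least $\eta$. This floor gives an integrable lower bound on $\log e_f$, so Fatou's lemma applies. After normalization, the supremum in (14) is at least $L_i(\nu)-2\eta-\log(1+M\eta)$. Let $\eta\downarrow0$.

**Step 3: concentration at a point.** Fix $\nu$ and $\eta>0$. We show that $|\widehat L_{i,n}(\nu)-L_i(\nu)|>\eta$ has probability exponentially small in $n$.

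For the lower tail, keep a single index $k$ that is within $\eta/2$ of optimal in (14). The variable $\log e_{f^{(k)}}(\nu;X)$ has all exponential moments, so Chernoff's bound applies.

For the upper tail, choose $Q\in\Pi(\nu)$ with $\mathrm{KL}(P_i\|Q)\le L_i(\nu)+\eta/2$. We take $Q$ to be a near-minimizer mixed with a small multiple of the law constructed for Lemma 1(a). Let $r$ be the density of its absolutely continuous part with respect to $P_i$. Then $\mathbb Er\le1$, and the mixing ensures that $\mathbb E[1/r]<\infty$.

We have $\mathbb E[r(X)e_f(\nu;X)]\le1$ for every $f$. By Markov's inequality, except with probability $e^{-n\eta/4}$,
$$\widehat L_{i,n}(\nu)\le\frac\eta4-\frac1n\sum_{j\le n}\log r(X_{i,j}).$$
The terms $-\log r(X_{i,j})$ have mean $\mathrm{KL}(P_i\|Q)$ and exponential moments near zero. Chernoff's bound finishes the step.

**Step 4: uniform concentration.** We show that, except with probability exponentially small in $n$,
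$$|\widehat L_{i,n}(\nu)-L_i(\nu)|\le\eta\,(1+L_i(\nu))\qquad\text{for all }\nu\in\mathbb R^M.\tag{16}$$
All norms in this step are sup-norms. From $e_f(\nu;x)=\sum_mf_m(x_m)e^{\nu_m^2/2-\nu_mx_m}$ we obtain
$$\begin{aligned}
|\log e_f(\nu;x)-\log e_f(\nu';x)|&\le\|\nu-\nu'\|\,(\|x\|+\|\nu\|+\|\nu'\|),\\
\log e_f(\nu;x)&\le\log e_f(0;x)+\|\nu\|^2/2+\|\nu\|\|x\|,\\
\log e_{f^{(1)}}(\nu;x)&\ge\|\nu\|^2/2-\|\nu\|\|x\|-\log M .
\end{aligned}$$
Outside an exponentially unlikely event, $\frac1n\sum_j\|X_{i,j}\|\le\mathbb E\|X\|+1$ and $\widehat L_{i,n}(0)\le L_i(0)+1$. The last two inequalities then give $\widehat L_{i,n}(\nu)=\|\nu\|^2/2+O(1+\|\nu\|)$, with a deterministic constant. The same estimate holds for $L_i$, by Lemma 1(a) and (9). This proves (16) outside a deterministic cube.

On that cube, the first inequality gives a deterministic Lipschitz constant for $\widehat L_{i,n}$, and $L_i$ is uniformly continuous. Step 3, applied on a finite net, completes the proof of (16).

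**Step 5: tracking.** After each pull, the deficits $S_i-N_i(t)$ sum to zero. They remain above $-1$, because the pulled arm always has a positive deficit. Hence each is at most $K-1$. It follows that there are deterministic $c_0>0$ and $t_0$ such that
$$N_i(t)\ge\sum_{j=K}^{t-1}(1-j^{-1/2})\,w_{j,i}+c_0\sqrt t\qquad(t\ge t_0).\tag{17}$$
The last $n$ at which (16) fails for some arm has an exponential tail. So there is an integrable random time $H\ge t_0$ such that (16) holds with $n=N_i(t)$, for all $i$ and all $t\ge H$.

**Step 6: the stopping time.** For $w\in\mathbb R_+^K$, let $g(w)=\inf_{\boldsymbol\nu\in\mathrm{Alt}(\boldsymbol\mu)}\sum_iw_iL_i(\nu_i)$. This function is nonnegative, nondecreasing, positively homogeneous and superadditive. Put $\Gamma=1/T_{\mathbf R}$ and $\eta'=\eta(1+\Gamma)$, with $\eta$ so small that $5\eta'<\Gamma$.

For $t\ge H$ and $w\in\Sigma_K$, (16) gives $|\widehat g_t(A(\boldsymbol\mu),w)-g(w)|\le\eta'$. For a wrong answer $A$, it gives $\widehat g_t(A,w)\le\eta$, since $\boldsymbol\mu$ is then feasible in the infimum and $L_i(\mu_i)=0$.

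For every $w\in\Sigma_K$, the grid in step 2 of the algorithm contains a point that is coordinatewise at least $(1-K/t)w$. Increase $H$ by a constant so that $K\Gamma/t\le\eta'$ and $\Gamma/\sqrt t\le\eta'$ for $t\ge H$. For such $t$,
$$\widehat A_t=A(\boldsymbol\mu),\qquad(1-t^{-1/2})\,g(w_t)\ge\Gamma-4\eta' .$$
By (17) and superadditivity,
$$\widehat g_t(\widehat A_t,N(t))\ge g(N(t))-\eta't\ge(\Gamma-5\eta')\,t-\Gamma H .$$
Thus $\tau_\delta\le1+(\log(1/\delta)+\Gamma H)/(\Gamma-5\eta')$. In particular, the algorithm stops almost surely. Take expectations, let $\delta\downarrow0$, and then let $\eta\downarrow0$. Theorem 1 supplies the matching lower bound. ∎

**Smooth noise laws.** Let $R^\theta\in\Pi(0)$ be the law of $\sqrt{1-\theta}\,\xi+\sqrt\theta\,\zeta$, with independent $\xi\sim R$ and $\zeta\sim\gamma$. It has a smooth positive density and converges weakly to $R$ as $\theta\downarrow0$. By (15), $D_R(h)$ is a supremum of weakly continuous functions of $R$. Hence $\liminf_{\theta\downarrow0}D_{R^\theta}(h)\ge D_R(h)$ for every $h$.

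By Lemma 1 and (9), these functions are convex and uniformly bounded on cubes, so they are uniformly Lipschitz on cubes. They are also uniformly asymptotic to $\|h\|_\infty^2/2$ at infinity. Therefore, for each $\eta>0$ and all small $\theta$, we have $D_{R^\theta}\ge(1-\eta)D_R-\eta$ everywhere. This gives $\limsup_{\theta\downarrow0}T_{R^\theta}\le T_R$, as claimed in Section 5.2.
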